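# Optimal Gradient Tails for Normalizing Flows with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail transform flows (TTF) create heavy tails in their last layer, with the aim of avoiding heavy tailed training gradients. We ask how far this aim can be achieved when $m$ independent Student's $t$ inputs with tail index $\nu$ drive a response, observed with Gaussian or Student noise. For a nonzero linear response, as in the original TTF benchmark, every accurate TTF has gradient moments at least as large as those of a truncated variable with tail index $\nu$. We then consider all models whose conditional log loss is convex in a bounded parameter, allowing arbitrary preprocessing and infinite dimension. Measuring gradients by the Lipschitz constant of each observation's loss, we find the best attainable tail index. It is $2\nu$ for smooth responses. For linear responses it is $2\nu m/(m-1)$ under Student noise, and $\infty$, $4\nu$ or $3\nu$ under Gaussian noise, according as $m=1$, $m=2$ or $m\ge3$. For $\nu\le1$, unclipped stochastic gradient descent on our construction attains the minimax rate exponent over smooth responses.

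**Keywords:** normalizing flows, heavy tails, stochastic gradients, lower bounds

## 1 Introduction

A normalizing flow generates samples by applying a trainable invertible map to a simple base distribution. With a Gaussian base and a Lipschitz map, the output is light tailed (Jaini et al., 2020). One remedy is a heavy tailed base. Hickling and Prangle (2024) object that this feeds extreme values to neural networks, which can make the training gradients heavy tailed. Their **tail transform flow** (TTF) keeps the Gaussian base and adds a final coordinatewise layer. They prove that this layer gives tunable marginal tails, and support the claim about optimisation by experiments.

This leaves open how light the gradients can be made, by TTF or by another design. We study the question for the targets

$$
X_1,\dots,X_m\overset{\text{iid}}{\sim}t_\nu,\qquad Y=g(X)+Z, \tag{1}
$$

where $Z$ is independent noise. The synthetic benchmark of Hickling and Prangle has $g(x)=x_m$ and Gaussian $Z$.

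When the inputs have size $t$, a good model must locate $Y$ to within $O(1)$ in a range of length about $t$. Changing coordinates does not remove this requirement. One might therefore expect gradients of size $t$, and hence of tail index $\nu$. We show that TTF cannot do better than this, while other flows can.

We prove the following.

- For a nonzero linear $g$, the heavy tails of the data reappear in the gradient moments of any TTF as its fit improves (Theorem 1).
- No model with a convex conditional loss and a bounded parameter set can improve the gradient tail index beyond the value $\alpha$ in Table 1 (Theorem 2).
- An explicit kernel flow attains $\alpha$ in every case (Theorem 3).
- For smooth $g$ and $\nu\le1$, one pass of stochastic gradient descent (SGD) over $n$ observations gives this flow risk $n^{-\nu/(1+\nu)+o(1)}$. No estimator has a better exponent (Corollary 4).

**Table 1:** The critical index $\alpha$. The response classes are defined in Section 2.2.

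| Response | Gaussian noise | Student noise |
|---|---|---|
| Linear, $m=1$ | $\infty$ | $\infty$ |
| Linear, $m=2$ | $4\nu$ | $4\nu$ |
| Linear, $m\ge3$ | $3\nu$ | $2\nu m/(m-1)$ |
| Smooth, any $m$ | $2\nu$ | $2\nu$ |

Section 2 gives definitions and Section 3 states the results. Section 4 applies them to the TTF benchmark and shows that convexity cannot be dropped. Section 5 discusses limitations. The appendices contain the proofs.

### 1.1 Related Work

#### 1.1.1 Theory

Jaini et al. (2020) limit the tails that Lipschitz flows can produce. Tam et al. (2026) drop the global Lipschitz assumption and give lower bounds on moments of the Jacobian of a transport map. These results concern derivatives with respect to the latent input, which a fixed tail layer can supply. We study derivatives of the loss with respect to the parameters.

Work on heavy tailed optimisation typically assumes a moment bound on gradients and derives a convergence rate (Zhang et al., 2020; Fatkhullin et al., 2025). We ask which moment bounds can be achieved by choosing the model. Our moment condition is the one used by Lowy and Razaviyayn (2023). We know of no earlier determination of an optimal gradient tail index over parameterisations.

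#### 1.1.2 Flows for Heavy Tails

Student's $t$ base distributions are used by Jaini et al. (2020), Laszkiewicz et al. (2022) and Liang et al. (2022). TTF transforms each coordinate instead, and Pachebat (2026) uses a logarithmic transformation for flow matching. Our convex lower bound allows any fixed preprocessing, coordinatewise or not.

#### 1.1.3 Other Methods

The closest lower bounds concern the margin of linear embeddings of classification problems (Ben-David et al., 2002), and in particular of low dimensional halfspaces (Hatami et al., 2020). Our linear lower bound adapts two classical ideas. One is the smoothing property of the Radon transform (Natterer, 1986). The other is finite differencing, as used in geometric discrepancy (Chazelle et al., 1995).

Our construction is based on kernel conditional exponential families (Arbel and Gretton, 2018), with kernels chosen for their tail behaviour. It uses a Hilbert space helix of the kind studied by von Neumann and Schoenberg (1941). The minimax lower bound in Corollary 4 is a standard argument with unobserved cells. For the effect of input tails on regression rates, see Kohler et al. (2009).

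## 2 Background

### 2.1 Normalizing Flows

A TTF applies a flow, called the **body**, to a Gaussian vector. It then applies to each coordinate

$$
R(z)=\mu+\sigma\frac{s}{\lambda_s}\left[\operatorname{erfc}(|z|/\sqrt2)^{-\lambda_s}-1\right],\qquad s=\operatorname{sign}(z). \tag{2}
$$

Each coordinate has its own $\mu\in\mathbb R$ and $\sigma,\lambda_+,\lambda_->0$.

In (1) the inputs can be generated exactly by fixed quantile transformations, so we concentrate on the conditional density $q(y\mid x)$. Any positive conditional density completes an autoregressive flow: apply the Gaussian cdf to the last base coordinate, followed by the quantile function of $q(\cdot\mid x)$.

### 2.2 Density Estimation

Fix $m\ge1$, $\nu>0$ and an integer $r>m/2$. The noise density $f$ is either $\mathcal N(0,1)$ or $t_\nu$, and $f_u(y)=f(y-u)$. Write $P_g$ and $\mathbb E_g$ for probability and expectation under (1). We consider two classes of responses.

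- The **linear class** contains $g(x)=a\cdot x$ for $a\in[-1,1]^m$.
- The **smooth class** contains all $g\in C^r(\mathbb R^m)$ with $|g(0)|\le1$ whose partial derivatives of orders $1,\dots,r$ are bounded by 1.

The risk of a conditional density is

$$
\mathcal R_g(q)=\mathbb E\,\mathrm{KL}\big[f_{g(X)}\,\|\,q(\cdot\mid X)\big].
$$

By the chain rule, this is at most the divergence $\mathrm{KL}[P_g\|q]$ of any joint density with that conditional.

**Definition 1.** A **model** is a family of positive conditional densities $q_\theta(y\mid x)$, measurable in $(x,y)$ and continuous in $\theta$. The parameter ranges over a closed convex subset $\Theta$ of the unit ball of a separable Hilbert space.

- It is **convex** if $\ell(\theta;x,y)=-\log q_\theta(y\mid x)$ is convex in $\theta$ for every $(x,y)$.
- It is **$\varepsilon$-accurate** for a class if there is a Borel map $g\mapsto\theta_g\in\Theta$ with $\mathcal R_g(q_{\theta_g})\le\varepsilon$ throughout the class.
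- It is **exact** if it is $0$-accurate.

The classes carry the topology of locally uniform convergence. We write all inner products with a dot.

Conditional exponential families are convex, whatever their features. So are triangular flows with a Gaussian base whose normalizing map $S_\theta(x,y)$ is affine in $\theta$, since their loss is $S_\theta^2/2-\log\partial_yS_\theta$ plus a constant (Marzouk et al., 2016). This includes a frozen tail layer with an autoregressive normalizing map linearised in its weights, as in lazy training (Chizat et al., 2019), provided the map remains invertible on $\Theta$.

### 2.3 Gradient Tails

**Definition 2.** Let $L(x,y)$ be the Lipschitz constant of $\ell(\cdot\,;x,y)$ on $\Theta$. For a given class, set

$$
G_k=\sup_g\big(\mathbb E_g L(X,Y)^k\big)^{1/k}.
$$

The unit ball in Definition 1 only fixes the scale. For another bounded parameter set, $G_k$ corresponds to radius times gradient size, which is the product appearing in SGD bounds.

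The **tail index** of a variable $V\ge0$ is $\sup\{k:\mathbb EV^k<\infty\}$. An approximate model can ignore very rare inputs, so for such models we read the index from the dependence on $\varepsilon$. A Pareto variable of index $\alpha$, capped at its upper $\varepsilon$ quantile $\varepsilon^{-1/\alpha}$, has bounded $L^k$ norm for $k<\alpha$. For $k>\alpha$ its norm has order $\varepsilon^{1/k-1/\alpha}$. This is the scaling that appears below.

## 3 Methods and Theory

From now on $\alpha$ is as in Table 1. For the linear class, $\alpha=2\nu j/(j-1)$, where

$$
j=m\ \text{ for Student noise},\qquad j=\min(m,3)\ \text{ for Gaussian noise}. \tag{3}
$$

### 3.1 TTF Gradients

Our first result needs no convexity and concerns a single target.

**Theorem 1.** *Let $g(x)=a\cdot x$ with $a\ne0$, under either noise. There are $c,\varepsilon_0>0$, depending only on the target, with the following property. Let $q$ be a TTF density, with any body, such that $q(y\mid x)$ is positive and locally absolutely continuous in $y$. Let $\sigma$ be the scale parameter of the tail layer for $Y$. If $\mathrm{KL}[P_g\|q]\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then for all $k\ge1$,*

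$$
\left(\mathbb E_g\left|\frac{\partial\log q(X,Y)}{\partial\log\sigma}\right|^k\right)^{1/k}\ge c\,\varepsilon^{1/k-1/\nu}.
$$

*The same holds for the derivative with respect to a bias added to the last coordinate of the body's output. In that case $c$ and $\varepsilon_0$ also depend on the tail layer parameters.*

Both variants of TTF in Hickling and Prangle (2024) train $\sigma$. The last statement shows that the problem persists if the entire tail layer is frozen.

### 3.2 Lower Bound for Convex Models

**Theorem 2.** *Fix a class and a noise density with $\alpha<\infty$.*

1. *There are $c,\varepsilon_0>0$ such that every convex $\varepsilon$-accurate model with $0<\varepsilon\le\varepsilon_0$ satisfies*
$$
P_g\big(L(X,Y)\ge c\,\varepsilon^{-1/\alpha}\big)\ge\varepsilon
$$
*for some $g$ in the class. Hence $G_k\ge c\,\varepsilon^{1/k-1/\alpha}$ for all $k>0$.*

2. *Every convex exact model whose loss is differentiable in $\theta$ satisfies*
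$$
\mathbb E_g\|\nabla\ell(\theta_g;X,Y)\|^\alpha=\infty
$$
*for some $g$ in the class. For the linear class this holds for Lebesgue almost every $a$.*

The constants do not depend on the number of parameters. Statement 2 shows that, for exact models, the heavy tails occur at the optimum itself.

The idea for linear responses is as follows. Fix $x$ and average $\theta_g$ over the hyperplane of coefficients with $a\cdot x=u$. By convexity, the average still predicts $Y\approx u$ at $x$. When $j\le3$ inputs have size $t$, the averages for $u$ and $u+1$ are typically within $O(t^{-(j-1)/2})$ of each other, however the targets are encoded. They make different predictions, so the gradient has size at least of order $t^{(j-1)/2}$. Such inputs have probability of order $t^{-j\nu}$, which gives $\alpha$.

Going beyond $j=3$ requires mixing in a few distant hyperplanes. Student noise permits this because it penalises a distant prediction only logarithmically.

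### 3.3 A Matching Construction

**Theorem 3.** *Fix either class. In both statements below, $\Theta$ is a whole unit ball and the loss is continuously differentiable in $\theta$.*

1. *For Student noise there is a convex exact model with $G_k<\infty$ for all $0<k<\alpha$.*

2. *For either noise and every $\eta>0$ there is $C$ such that, for each $\varepsilon\in(0,1/3)$, some convex $\varepsilon$-accurate model has*
$$
G_k\le C\varepsilon^{-(1/\alpha-1/k)_+-\eta}\qquad\text{for all }k\ge1.
$$

The exact model is

$$
q_\theta(y\mid x)\propto f(y)\exp\{\theta\cdot\phi(x,y)\}. \tag{4}
$$

For smooth responses, $\|\phi\|$ is roughly the square root of the product of the input magnitudes. For linear responses, the largest input can be omitted from this product. A single extreme input then has almost no effect on the gradient.

### 3.4 Training

**Corollary 4.** *Consider the smooth class with $\nu\le1$ and either noise, and let $\eta>0$. For large $n$, one pass of projected, averaged SGD over $n$ independent observations, applied to a model from Theorem 3, returns $\hat q$ with*

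$$
\sup_g\mathbb E\,\mathcal R_g(\hat q)\le Cn^{-\nu/(1+\nu)+\eta}.
$$

*Every estimator based on $n$ observations has $\sup_g\mathbb E\,\mathcal R_g(\hat q)\ge cn^{-\nu/(1+\nu)}$.*

The algorithm uses a constant step size and no gradient clipping, although the inputs have no mean. The model depends on $n$, $\nu$ and $f$, but not on $g$.

## 4 Examples

### 4.1 The Synthetic Benchmark

Hickling and Prangle use Gaussian noise and $m\in\{4,9,49\}$. Table 2 evaluates our bounds at their three heaviest tail settings.

**Table 2:** The exponent $e$ in the growth $\varepsilon^{-e}$ of the gradient's second moment. The first row is a lower bound for their single target. The other rows are the optimal exponents of $G_2^2$ for a class containing that target.

| Model | $\nu=0.5$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|
| TTF, any body | $\ge3$ | $\ge1$ | $\ge0$ |
| Best convex model, smooth class | $1$ | $0$ | $0$ |
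| Best convex model, linear class | $1/3$ | $0$ | $0$ |

### 4.2 A Non-Convex Model

Theorem 2(1) fails without convexity. Since $\sqrt{1+z^2}$ is 1-Lipschitz and at least 1, the $t_\nu$ density satisfies

$$
|\log f(y+h)-\log f(y)|\le w(h):=(\nu+1)\log(1+|h|/\sqrt\nu). \tag{5}
$$

Take Student noise and a finite net $a^{(1)},\dots,a^{(p)}$ of $[-1,1]^m$. For $\theta$ in the unit ball of $\mathbb R^p$, let

$$
q_\theta(y\mid x)\propto f(y)\prod_{i=1}^p\left[\frac{f(y-a^{(i)}\cdot x)}{f(y)}\right]^{\theta_i^2}.
$$

At the $i$th basis vector, the risk for coefficient $a$ is at most $\mathbb E\,w((a-a^{(i)})\cdot X)$. So a fine enough net gives an $\varepsilon$-accurate model for the linear class. Differentiating gives $L(x,y)\le4w(\|x\|_1)$, which has an exponential moment and does not depend on $\varepsilon$. This model is a lookup table, and we claim no training guarantee for it.

## 5 Conclusion

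Transforming the margins does not keep gradients light once a flow fits linear dependence between heavy tailed variables. For the targets (1), a convex model can double the gradient tail index over all smooth responses, and cannot do more. Linear responses allow a further gain, which is determined by the number of inputs and the type of noise.

### 5.1 Limitations and Future Work

Theorems 1 and 2 concern gradient sizes. They are not running time bounds for clipped or adaptive optimisers, and they are consistent with the good empirical performance of TTF at moderate accuracy.

Theorem 2 needs convexity of the conditional loss. For approximate models it bounds the largest gradient over $\Theta$ for each observation. We bound the gradient at the optimum only for exact models, and match that bound only for Student noise. A natural next question is what happens for networks that learn their features.

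Our construction assumes known $\nu$ and $f$, uses infinite dimensional features, and needs one dimensional integration for each gradient. Its constants depend on $m$. We have not tested it empirically.

## References

M. Arbel and A. Gretton. Kernel conditional exponential family. *AISTATS*, 2018.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3:441–461, 2002.

B. Chazelle, J. Matoušek, and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 13, 1995.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *Computational Complexity Conference*, 2020.

T. Hickling and D. Prangle. Flexible tails for normalizing flows. arXiv:2406.16971, 2024.

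P. Jaini, I. Kobyzev, Y. Yu, and M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.

M. Kohler, A. Krzyżak, and H. Walk. Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference*, 139, 2009.

M. Laszkiewicz, J. Lederer, and A. Fischer. Marginal tail-adaptive normalizing flows. *ICML*, 2022.

F. Liang, L. Hodgkinson, and M. W. Mahoney. Fat-tailed variational inference with anisotropic tail adaptive flows. arXiv:2205.07918, 2022.

A. Lowy and M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*, 2023.

Y. Marzouk, T. Moselhy, M. Parno, and A. Spantini. Sampling via measure transport: an introduction. *Handbook of Uncertainty Quantification*, 2016.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

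J. Pachebat. Tail annealing for heavy-tailed flow matching. arXiv:2605.20068, 2026.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the AMS*, 50, 1941.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## Appendix A. TTF Gradients

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They may depend on $m,\nu,r,f$ and on quantities declared fixed, but not on $\varepsilon$, $t$ or the model. We write $A\asymp B$ for $cB\le A\le CB$.

**Proof of Theorem 1.** Each of the two parameters moves the output $Y$ along a vector field $v(y)$ and leaves $X$ unchanged. By the change of variables formula, the derivative of the log density is, for almost every $y$,

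$$
\zeta(x,y)=-v'(y)-v(y)\,\partial_y\log q(y\mid x).
$$

Reflecting $(x,y)$ preserves the target, so we may assume $\mu\le0$.

For $\log\sigma$ we have $v(y)=y-\mu$. For the bias we have $v(y)=R'(z)$, where $z=R^{-1}(y)$. When $y>0$, differentiating (2) gives

$$
v(y)=[\sigma+\lambda_+(y-\mu)]\Lambda(z),\qquad v'(y)=(\lambda_++1)\Lambda(z)-z,
$$

where $\Lambda$ is the standard Gaussian hazard function. Here $\sqrt{2/\pi}\le\Lambda(z)\le z+1$ and $z=O(\sqrt{\log y})$. So in both cases

$$
v(y)\ge cy,\qquad v'(y)=o(y)\qquad(y\to\infty). \tag{6}
$$

For $\log\sigma$ these estimates are uniform in the tail layer parameters.

We have $\int_0^1f>\int_1^2f$. By Pinsker's inequality there are $\delta\in(0,1)$ and $c_0>0$ such that $\mathrm{KL}[f_u\|q(\cdot\mid x)]\le\delta$ implies

$$
\int_u^{u+1}q(y\mid x)\,dy\ge e^{c_0}\int_{u+1}^{u+2}q(y\mid x)\,dy.
$$

The mean value theorem for integrals then gives $\int_u^{u+2}|\partial_y\log q|\,dy\ge c_0$. Since $f_u\ge f(2)$ on this interval, (6) gives, for large $u$,

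$$
\int|\zeta(x,y)|f_u(y)\,dy\ge cu. \tag{7}
$$

Choose $t$ with $\Pr(a\cdot X\ge t)=2\varepsilon/\delta$. If $a_i\ne0$, symmetry of the other terms gives $\Pr(a\cdot X\ge t)\ge\frac12\Pr(a_iX_i\ge t)$. Hence $t\ge c\varepsilon^{-1/\nu}$ for small $\varepsilon$.

By Markov's inequality, the conditional divergence exceeds $\delta$ with probability at most $\varepsilon/\delta$. So (7) holds with $u=a\cdot x\ge t$ on a set of inputs of probability at least $\varepsilon/\delta\ge\varepsilon$. Jensen's inequality gives $\mathbb E_g|\zeta|^k\ge\varepsilon(ct)^k$. ∎

## Appendix B. Lower Bound

### B.1 Background

For positive densities $p$ and $q$,

$$
\int p\,(\log q/p)_+\le\int p\,(\log p/q)_+\le \mathrm{KL}[p\|q]+\sqrt{\mathrm{KL}[p\|q]}. \tag{8}
$$

Indeed, the middle term minus the first is $\mathrm{KL}[p\|q]\ge0$. The first term is at most $\int(q-p)_+$, which Pinsker's inequality bounds by $\sqrt{\mathrm{KL}[p\|q]}$.

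For a convex model, define the one sided loss

$$
D(\theta;x,u)=\int f_u(y)\left(\log\frac{f_u(y)}{q_\theta(y\mid x)}\right)_+dy.
$$

It is convex in $\theta$, and lower semicontinuous by Fatou's lemma. So Jensen's inequality applies to averages of parameters. We also fix three positive constants:

$$
\kappa=\frac12\min_{1\le y\le2}\log\frac{f(y-1)}{f(y)},\qquad p_*=\int_1^2f,\qquad \delta_*=\frac{\kappa p_*}2.
$$

### B.2 Lemmas

The first lemma shows that nearby parameters with different predictions force a large gradient.

**Lemma 5.** *In a convex model, suppose $b_0,b_1\in\Theta$ and $s\in\{-1,1\}$ satisfy*

$$
D(b_0;x,u)+D(b_1;x,u+s)\le\delta_*.
$$

*Then $L(x,y)\|b_1-b_0\|\ge\kappa$ on a set of $y$ with $f_u$-probability at least $p_*/2$. If the loss is differentiable and $q_\theta(\cdot\mid x)=f_u$ almost everywhere, the same holds with $\|\nabla\ell(\theta;x,y)\|$ in place of $L(x,y)$.*

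**Proof.** By translation and reflection, take $u=0$ and $s=1$. Suppress $x$. On $[1,2]$,

$$
\log\frac{q_{b_1}}{q_{b_0}}\ge2\kappa-\left(\log\frac{f_1}{q_{b_1}}\right)_+-\left(\log\frac{q_{b_0}}{f_0}\right)_+. \tag{9}
$$

Integrate the two subtracted terms against $f_0$ over $[1,2]$. The first gives at most $D(b_1;x,1)$, because $f_0\le f_1$ there. The second gives at most $D(b_0;x,0)$, by (8). So their sum exceeds $\kappa$ on a subset of $[1,2]$ of probability at most $\delta_*/\kappa=p_*/2$. On the rest of $[1,2]$ the left side of (9) is at least $\kappa$. This proves the first claim.

For the second, let $d_i(y)=-\nabla\ell(\theta;x,y)\cdot(b_i-\theta)$. Convexity gives $d_1\ge\log(q_{b_1}/f_0)$. It also shows that the quotients

$$
Q_h=h^{-1}\log\big(q_{\theta+h(b_0-\theta)}/f_0\big),\qquad 0<h\le1,
$$

increase to $d_0$ as $h\downarrow0$. By (8),

$$
\int f_0(Q_h)_+\le\int f_0(Q_h)_-\le\int f_0(Q_1)_-=D(b_0;x,0).
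$$

Monotone convergence gives $\int f_0(d_0)_+\le D(b_0;x,0)$. On $[1,2]$ we have

$$
d_1-d_0\ge2\kappa-(\log f_1/q_{b_1})_+-(d_0)_+.
$$

The argument following (9) now applies, and $d_1-d_0\le\|\nabla\ell\|\,\|b_1-b_0\|$. ∎

The next lemma is where the two noise densities differ. Hats denote Fourier transforms, with kernel $e^{-i\xi\cdot a}$.

**Lemma 6.** *Let $j\ge2$ be given by (3). There are finitely supported probability measures $\tau_0,\tau_1$ on $\mathbb R$ such that*

$$
|\hat\tau_1(\omega)-\hat\tau_0(\omega)|^2\le C|\omega|^{j-1}\quad\text{for all }\omega, \tag{10}
$$

*and, for $i\in\{0,1\}$, all $x,u$ and any parameters $\theta_h$,*

$$
\int D(\theta_h;x,u+i)\,\tau_i(dh)\le\frac{\delta_*}4+C\int D(\theta_h;x,u+h)\,\tau_i(dh). \tag{11}
$$

**Proof.** For Gaussian noise let $\tau_i$ be the point mass at $i$. Then (11) is immediate. The left side of (10) is at most $\min(4,\omega^2)$, which suffices because $j\le3$.

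For Student noise, take $H$ large. Lagrange interpolation gives weights $\pi_l$ with

$$
P(1)=\sum_{l=0}^{j-1}\pi_lP(lH)
$$

for every polynomial $P$ of degree below $j$. These weights are the values at $1/H$ of the Lagrange polynomials for the nodes $0,\dots,j-1$. Hence $\pi_0=1+O(1/H)$ and $\pi_l=O(1/H)$ for $l\ge1$.

Let $\tau_0$ put mass $(\pi_l)_+$ at each $lH$. Let $\tau_1$ put mass 1 at the point 1 and mass $(\pi_l)_-$ at each $lH$. Since $\sum\pi_l=1$, the total masses agree and are at least 1. Divide both measures by this total. Their moments of order below $j$ agree, so $|\hat\tau_1-\hat\tau_0|\le C\min(1,|\omega|^j)$. This implies (10).

By (5),

$$
D(\theta;x,u+i)\le w(h-i)+e^{w(h-i)}D(\theta;x,u+h).
$$

Also $\int w(h-i)\,\tau_i(dh)=O(H^{-1}\log H)$. Fixing $H$ large enough gives (11). ∎

We now find parameters to which Lemma 5 applies. Given a random response $\Gamma$ and a set $S_t\subset\mathbb R^m$, define $\mathbb P_t$ and $\mathbb E_t$ as follows. Draw $\Gamma$, independently draw $X$ conditioned on $S_t$, and then draw $Y$ from $f_{\Gamma(X)}$. Put

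$$
p_t=\Pr(X\in S_t),\qquad \varepsilon_t=\varepsilon/p_t+\sqrt{\varepsilon/p_t}.
$$

In an $\varepsilon$-accurate model, (8) and Jensen's inequality give

$$
\mathbb E_tD(\theta_g;X,g(X))\le\varepsilon_t\quad\text{for each fixed }g. \tag{12}
$$

**Lemma 7.** *Suppose $\alpha<\infty$. There are a random $\Gamma$ in the class, a number $\gamma>0$, and sets $S_t\subset\{|x|\ge ct\}$ for large integers $t$, such that $p_t\asymp t^{-\gamma\alpha}$ and the following holds. For every convex $\varepsilon$-accurate model with $\varepsilon\ge0$, there are $b_0,b_1\in\Theta$, $s\in\{-1,1\}$ and $W\ge0$, all functions of $(\Gamma,X)$, with*

$$
\mathbb E_t\|b_1-b_0\|^2\le Ct^{-2\gamma},\qquad \mathbb E_tW\le C\varepsilon_t,
$$

$$
D(b_0;X,\Gamma(X))+D(b_1;X,\Gamma(X)+s)\le\delta_*/2+W.
$$

**Proof for the smooth class.** Take a smooth $\chi_0:\mathbb R^m\to[0,1]$, supported in $(-\frac12,\frac12)^m$ and equal to 1 on $[-\frac14,\frac14]^m$. Let $\beta_z$, $z\in\mathbb Z^m$, be independent fair bits, and set

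$$
\Gamma(x)=\sum_z\beta_z\,\chi_0(x/\Delta-z).
$$

For a large fixed $\Delta$, this always belongs to the class. On the cube $C_z=\Delta(z+[-\frac14,\frac14]^m)$ it equals $\beta_z$.

Let $S_t$ be the union of the $C_z$ over $z\in\{t+1,\dots,2t\}^m$. Each has probability $\asymp t^{-m(\nu+1)}$, so $p_t\asymp t^{-m\nu}$. Take $\gamma=m/2$.

Put $b_{z,i}=\mathbb E[\theta_\Gamma\mid\beta_z=i]$. When $X\in C_z$, set

$$
b_0=b_{z,\beta_z},\qquad b_1=b_{z,1-\beta_z},\qquad s=1-2\beta_z.
$$

The variables $2\beta_z-1$ are orthonormal, and $b_{z,1}-b_{z,0}=2\mathbb E[(2\beta_z-1)\theta_\Gamma]$. Bessel's inequality gives

$$
\sum_z\|b_{z,1}-b_{z,0}\|^2\le4.
$$

Since $\mathbb P_t(X\in C_z)\le Ct^{-m}$, we obtain $\mathbb E_t\|b_1-b_0\|^2\le Ct^{-m}$.

For $x\in C_z$, Jensen's inequality gives

$$
D(b_{z,0};x,0)+D(b_{z,1};x,1)\le2\,\mathbb E\,D(\theta_\Gamma;x,\Gamma(x)).
$$

Let $W$ be the right side evaluated at $x=X$. By (12), $\mathbb E_tW\le2\varepsilon_t$.

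**Proof for the linear class.** Split $x=(x',x'')$ and $a=(a',a'')$, where $x',a'\in\mathbb R^j$. Fix $a''\in[-1,1]^{m-j}$ and $K\ge8j$. Let

$$
S_t=\{x:Kt\le x_1\le2Kt,\ \ t\le x_l\le2t\text{ for }2\le l\le j\}.
$$

Then $p_t\asymp t^{-j\nu}$, and we take $\gamma=(j-1)/2$. Let $A$ be uniform on

$$
[-1+4j/K,\ 1-4j/K]\times[-1,1]^{j-1},
$$

and put $\Gamma(x)=A\cdot x'+a''\cdot x''$.

*Hyperplane averages.* For $a'\in[-1,1]^j$, let $F(a')$ be the parameter $\theta_g$ for the coefficient $(a',a'')$. Set $F=0$ elsewhere. For $x\in S_t$ and $u\in\mathbb R$, define

$$
b(x',u)=2^{1-j}\int_{[-1,1]^{j-1}}F\left(\frac{u-\sum_{l=2}^ja_lx_l}{x_1},a_2,\dots,a_j\right)da_2\cdots da_j.
$$

Let $I=\{u:|u|\le x_1-2(j-1)t\}$. For $u\in I$ the first argument of $F$ lies in $[-1,1]$. So $b(x',u)$ is an average of parameters $\theta_g$ with $g(x)=u+a''\cdot x''$, and it belongs to $\Theta$. Jensen's inequality and the substitution $u=a'\cdot x'$ give

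$$
\frac1{x_1}\int_ID\big(b(x',u);x,u+a''\cdot x''\big)\,du\le2^{1-j}\int_{[-1,1]^j}D(F(a');x,a\cdot x)\,da'. \tag{13}
$$

The same substitution gives

$$
\int_{\mathbb R} b(x',u)e^{-i\omega u}\,du=2^{1-j}x_1\hat F(\omega x'). \tag{14}
$$

Let $U=A\cdot X'$. Given $X=x$, its density is at most $1/x_1$, because $A_1$ is uniform on an interval of length at least 1. Also $|U|\le x_1-4jt+2(j-1)t$, so $U+h\in I$ whenever $|h|\le t$. For large $t$ the measures of Lemma 6 are supported in $[-t,t]$. We may therefore set $s=1$ and

$$
b_i=\int b(X',U+h)\,\tau_i(dh)\in\Theta,\qquad i=0,1.
$$

*Loss bound.* Convexity and (11) give the required inequality with

$$
W=C\sum_{i=0}^1\int D\big(b(X',U+h);X,\Gamma(X)+h\big)\,\tau_i(dh).
$$

The density bound for $U$, followed by (13) and (12), gives $\mathbb E_tW\le C\varepsilon_t$.

*Distance bound.* Use the density bound for $U$ again, followed by Plancherel's theorem for Hilbert space valued functions, (14) and (10). This gives

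$$
\mathbb E_t\big[\|b_1-b_0\|^2\mid X=x\big]\le Cx_1\int\|\hat F(\omega x')\|^2|\omega|^{j-1}\,d\omega.
$$

Under $\mathbb P_t$, the density of $X'$ is at most $Ct^{-j}$. It is supported in $t\le|x'|\le C_1t$ for a constant $C_1$. Integrating over $x'$ and substituting $\xi=\omega x'$ gives

$$
\mathbb E_t\|b_1-b_0\|^2\le Ct^{1-j}\int_{\mathbb R^j}\|\hat F(\xi)\|^2\int_{|\xi|/(C_1t)\le|\omega|\le|\xi|/t}\frac{d\omega}{|\omega|}\,d\xi.
$$

The inner integral equals $2\log C_1$. Also $\int\|\hat F\|^2=(2\pi)^j\int\|F\|^2\le(4\pi)^j$. So the right side is at most $Ct^{1-j}=Ct^{-2\gamma}$. ∎

### B.3 Proof of Theorem 2

**Statement 1.** In the linear case take $a''=0$ and $K=8j$. Let $C_2\ge4/p_*$ be a large constant. Since $p_t\asymp t^{-\gamma\alpha}$, for small $\varepsilon$ we can choose a large integer $t$ with $C_2\varepsilon\le p_t\le CC_2\varepsilon$.

If $C_2$ is large enough, Lemma 7 and Markov's inequality show that the event

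$$
W\le\delta_*/2,\qquad\|b_1-b_0\|\le Ct^{-\gamma}
$$

has $\mathbb P_t$-probability at least $1/2$. Lemma 5 then gives $\mathbb P_t(L\ge ct^\gamma)\ge p_*/4$. Hence some value $g$ of $\Gamma$ satisfies

$$
P_g(L\ge ct^\gamma)\ge p_tp_*/4\ge\varepsilon.
$$

Finally, $t^\gamma\asymp\varepsilon^{-1/\alpha}$.

**Statement 2.** Write $V=\|\nabla\ell(\theta_\Gamma;X,Y)\|$. Let $\mathcal A$ be the set of $g$ for which the moment in the statement is finite. For $g\in\mathcal A$, dominated convergence gives

$$
p_t\,\mathbb E_t[V^\alpha\mid\Gamma=g]=\mathbb E_g\big[\|\nabla\ell(\theta_g;X,Y)\|^\alpha\,1\{X\in S_t\}\big]\to0.
$$

So $t^{-\gamma}V\,1\{\Gamma\in\mathcal A\}\to0$ in $\mathbb P_t$-probability. By Lemma 7, $t^\gamma\|b_1-b_0\|$ is bounded in mean square. Therefore

$$
\mathbb P_t\big(\Gamma\in\mathcal A,\ V\|b_1-b_0\|\ge\kappa\big)\to0.
$$

Exactness gives $W=0$ and $q_{\theta_\Gamma}(\cdot\mid X)=f_{\Gamma(X)}$ almost surely. By Lemma 5, the displayed probability is at least $\Pr(\Gamma\in\mathcal A)\,p_*/2$. Hence $\Pr(\Gamma\in\mathcal A)=0$.

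In the linear case this holds for every $a''$ and $K$. Letting $K\to\infty$ through the integers and applying Fubini's theorem shows that $\mathcal A$ has Lebesgue measure zero. ∎

## Appendix C. Construction

Write

$$
\langle u\rangle=\sqrt{1+u^2},\qquad\Pi(x)=\prod_{l=1}^m\langle x_l\rangle,\qquad M(x)=\max_l\langle x_l\rangle.
$$

By independence, $\mathbb E\,\Pi(X)^k<\infty$ for $k<\nu$. In both classes, $|g(x)|\le(m+1)\Pi(x)$.

### C.1 Features

Put $N=m+r+1$. Call $\rho:\mathbb R\to\mathbb R$ **admissible**, with constant $K_\rho$, if

$$
\rho'(v)=\int e^{i\omega v}\psi(\omega)\,d\omega,\qquad|\psi(\omega)|\le K_\rho\langle\omega\rangle^{-N}.
$$

Integrating gives

$$
\rho(y)-\rho(y-u)=\int(1-e^{-i\omega u})\,\frac{e^{i\omega y}\psi(\omega)}{i\omega}\,d\omega. \tag{15}
$$

**Lemma 8.** *For each class there is a Borel map $g\mapsto\theta_g$ into the unit ball of a separable Hilbert space with the following property. Every admissible $\rho$ has a measurable feature map $\phi$ such that*

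$$
\theta_g\cdot\phi(x,y)=\rho(y)-\rho(y-g(x))
$$

*and, for every $\eta>0$,*

$$
\sup_y\|\phi(x,y)\|\le C_\eta K_\rho\times
\begin{cases}
\Pi(x)^{1/2+\eta}&\text{(smooth class)},\\
\Pi(x)^{1/2+\eta}M(x)^{-1/2}&\text{(linear class)}.
\end{cases} \tag{16}
$$

*For the linear class there is also $\phi_0(x)$ with $\theta_g\cdot\phi_0(x)=g(x)$ and $\|\phi_0(x)\|\le CM(x)$.*

**Proof.** We first treat a fixed $\eta\in(0,1/2]$. Complex function spaces are regarded as real Hilbert spaces.

*Smooth class.* Define a curve $J:\mathbb R\to L^2(\mathbb R)$ by

$$
J(u)(\omega)=(1-e^{-i\omega u})\,|\omega|^{-(1+\eta)/2}\langle\omega\rangle^{-r}.
$$

It is $C^r$ by dominated convergence, and

$$
\|J(u)\|^2\le\int\min(4,\omega^2u^2)|\omega|^{-1-\eta}\,d\omega=C|u|^\eta,
$$

$$
\|J^{(l)}(u)\|^2=\int|\omega|^{2l-1-\eta}\langle\omega\rangle^{-2r}\,d\omega<\infty\qquad(1\le l\le r).
$$

By (15), $\rho(y)-\rho(y-u)=J(u)\cdot v_y$ for a vector $v_y\in L^2(\mathbb R)$ with

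$$
\|v_y\|^2\le K_\rho^2\int|\omega|^{\eta-1}\langle\omega\rangle^{2r-2N}\,d\omega\le CK_\rho^2.
$$

As parameter space take the Sobolev space $H^r(\mathbb R^m;L^2(\mathbb R))$, and set

$$
\theta_g(x)=c_1\Pi(x)^{-1/2-\eta}J(g(x)).
$$

Each derivative of $\Pi^{-1/2-\eta}$ is bounded by a constant multiple of that function. By the product and chain rules, every derivative of $\theta_g$ of order at most $r$ has squared norm at most

$$
Cc_1^2\,\Pi^{-1-2\eta}(1+|g|^\eta)\le Cc_1^2\,\Pi^{-1-\eta}.
$$

This is integrable, so a small fixed $c_1$ puts every $\theta_g$ in the unit ball. Being bounded, the map $g\mapsto\theta_g$ takes locally uniform convergence to weak convergence. Hence it is Borel.

Since $r>m/2$, point evaluation is bounded on this space, uniformly in $x$. Let $\phi(x,y)$ represent the functional

$$
\theta\mapsto c_1^{-1}\Pi(x)^{1/2+\eta}\,\theta(x)\cdot v_y.
$$

It has the required values and norm.

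*Linear class.* Let $p=1+2\eta$. Take the space of functions of $a\in\mathbb R^m$ with norm

$$
\|F\|^2=\int|\hat F(\xi)|^2\,\Pi(\xi)^p\,d\xi.
$$

Since $\Pi^{-p}$ is integrable, evaluation at $a$ is bounded uniformly in $a$, and its representer depends continuously on $a$. For $g(x)=a\cdot x$, let $\theta_g$ represent $F\mapsto c_1\operatorname{Re}F(a)$, with $c_1$ small enough that $\|\theta_g\|\le1$.

Fix $\chi\in C_c^\infty(\mathbb R^m)$ equal to 1 on $[-1,1]^m$, and define

$$
\phi(x,y)(a)=c_1^{-1}\chi(a)[\rho(y)-\rho(y-a\cdot x)],\qquad\phi_0(x)(a)=c_1^{-1}\chi(a)\,a\cdot x.
$$

The identities and the bound on $\phi_0$ are immediate. To bound $\phi$, insert (15) and split it into three parts. Write $M=M(x)$.

First, for $|\omega|\le1/M$ the function $\chi(a)(1-e^{-i\omega a\cdot x})$ has norm at most $C|\omega|M$. This range contributes at most $CK_\rho$.

Second, for $|\omega|>1/M$ the term 1 in $1-e^{-i\omega a\cdot x}$ contributes at most $CK_\rho(1+\log M)$. Since $\Pi\ge M$, both contributions are within the bound (16).

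The remaining part has Fourier transform bounded by $CK_\rho I(\xi)$, where

$$
I(\xi)=\int_{|\omega|>1/M}|\hat\chi(\xi+\omega x)|\,|\omega|^{-1}\langle\omega\rangle^{-N}\,d\omega.
$$

The Schwartz function $\hat\chi$ is bounded and has uniformly bounded line integrals. So

$$
\int|\hat\chi(\xi+\omega x)|\langle\omega\rangle^{-2}\,d\omega\le C\min(1,|x|^{-1})\le C/M.
$$

The Cauchy–Schwarz inequality now gives

$$
I(\xi)^2\le\frac CM\int_{|\omega|>1/M}|\hat\chi(\xi+\omega x)|\,\omega^{-2}\langle\omega\rangle^{2-2N}\,d\omega.
$$

We have $\Pi(\xi)\le2^{m/2}\Pi(\xi+\omega x)\Pi(\omega x)$. For $|\omega|>1/M$, the largest coordinate of $x$ satisfies $\langle\omega x_l\rangle\le\sqrt2|\omega|M$, and the others satisfy $\langle\omega x_l\rangle\le\langle\omega\rangle\langle x_l\rangle$. Thus

$$
\Pi(\omega x)\le\sqrt2\,|\omega|\langle\omega\rangle^{m-1}\Pi(x).
$$

Combining these bounds, and using $\int|\hat\chi|\Pi^p<\infty$,

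$$
\int I(\xi)^2\Pi(\xi)^p\,d\xi\le\frac{C\,\Pi(x)^p}M\int|\omega|^{p-2}\langle\omega\rangle^{p(m-1)+2-2N}\,d\omega.
$$

The last integral is finite because $1<p\le2$ and $N>m$. This proves (16) for the fixed $\eta$.

*All $\eta$ at once.* Apply the construction with $\eta_n=1/(n+1)$ for $n\ge1$, obtaining $\theta_g^{(n)}$, $\phi^{(n)}$ and constants $C_n\ge1$. In the Hilbert direct sum put $\theta_g=(2^{-n}\theta_g^{(n)})_n$.

For each $x$, choose the least $n$ minimising $2^nC_n\Pi(x)^{\eta_n}$. Let $\phi(x,y)$ equal $2^n\phi^{(n)}(x,y)$ in that summand and zero elsewhere. Then (16) holds for every $\eta_n$, and hence for every $\eta>0$. Obtain $\phi_0$ in the same way from the first summand. ∎

### C.2 Proof of Theorem 3

We use densities proportional to $q_0(y)\exp\{\theta\cdot\phi(x,y)\}$, where $q_0$ is positive and integrable. Their loss is smooth and convex. Its gradient is the model expectation of $\phi(x,\cdot)$ minus $\phi(x,y)$, so

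$$
L(x,y)\le2\sup_{y'}\|\phi(x,y')\|. \tag{17}
$$

**Statement 1.** Let $\rho=-\log f$. This is admissible, because

$$
\rho'(v)=\frac{(\nu+1)v}{\nu+v^2}=(\nu+1)\int_0^\infty\sin(\omega v)e^{-\sqrt\nu\,\omega}\,d\omega.
$$

Use the model (4). At $\theta_g$ its unnormalised density is $f(y-g(x))$, so it is exact. Since $M\ge\Pi^{1/m}$, (16) and (17) give, for both classes,

$$
L(x,y)\le C_\eta\Pi(x)^{\nu/\alpha+\eta}.
$$

Given $k<\alpha$, choose $\eta$ with $k(\nu/\alpha+\eta)<\nu$. Then $G_k<\infty$.

**Statement 2.** Fix $\eta\in(0,\nu/2)$, to be taken small at the end.

*Very large inputs.* Let $T\ge1$. When $\Pi(x)>T$, let $q_\theta(\cdot\mid x)$ be the $t_\nu$ density, so that $L=0$. By (5), the conditional divergence there is at most $C+w(g(x))\le C\Pi(x)^\eta$. These inputs contribute at most

$$
C\,\mathbb E[\Pi^\eta\,1\{\Pi>T\}]\le CT^{-(\nu-2\eta)}\,\mathbb E\,\Pi^{\nu-\eta}
$$

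to the risk. Choose $T\asymp\varepsilon^{-1/(\nu-2\eta)}$ to make this at most $\varepsilon/2$.

Put $B=C_3\log(1/\varepsilon)$, where $C_3\ge1$ is a large constant. On $\Pi(x)\le T$ we will arrange a conditional divergence of at most $\varepsilon/2$ at $\theta_g$, together with

$$
L(x,y)\le CB^2\,\Pi(x)^{\nu/\alpha+\eta}. \tag{18}
$$

For Student noise, the model of statement 1 does this.

*Gaussian noise.* Take a smooth even $\chi_1:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Set

$$
\rho(v)=\int_0^vz\,\chi_1(z/B)\,dz.
$$

Then $\frac12\min(v^2,B^2)\le\rho(v)\le\frac12v^2$. By scaling, the Fourier transform of $\rho'$ is bounded by $CB^2\langle B\omega\rangle^{-N}$. So $\rho$ is admissible with $K_\rho\le CB^2$.

Let $T'=(m+1)T+B$, and define

$$
q_\theta(y\mid x)\propto\exp\{\theta\cdot\phi(x,y)-\rho(y)-(|y|-T')_+\}.
$$

At $\theta_g$ the exponent is $-\rho(y-u)-(|y|-T')_+$, where $u=g(x)$ satisfies $|u|\le T'-B$. The normalising constant is at most $\sqrt{2\pi}+(2T'+2)e^{-B^2/2}$. Using $\rho(v)\le v^2/2$,

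$$
\mathrm{KL}[f_u\|q_{\theta_g}(\cdot\mid x)]\le\mathbb E(|Z|-B)_++(2T'+2)e^{-B^2/2}\le(2T'+3)e^{-B^2/2}.
$$

This is at most $\varepsilon/2$ when $C_3$ is large.

Equations (16) and (17) give (18) for the smooth class, and for the linear class with $m\le3$. For the linear class with $m>3$ we have $\nu/\alpha=1/3$, and they give (18) wherever $M(x)\ge\Pi(x)^{1/3}$.

On the remaining inputs, where $M(x)<\Pi(x)^{1/3}$, use instead

$$
q_\theta(y\mid x)\propto\exp\{-\rho_H(y-\theta\cdot\phi_0(x))\}.
$$

Here $\rho_H$ is the Huber loss, equal to $v^2/2$ for $|v|\le B$ and to $B|v|-B^2/2$ otherwise. The normalising constant does not depend on $\theta$, so the loss is convex and continuously differentiable. That constant is at most $\sqrt{2\pi}+2e^{-B^2/2}$, and $\rho_H(v)\le v^2/2$. So the divergence at $\theta_g$ is at most $2e^{-B^2/2}\le\varepsilon/2$. Also $L\le CBM\le CB\,\Pi^{1/3}$, which gives (18).

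*Moments.* The model is now convex and $\varepsilon$-accurate. For $k\ge1$ and $\Pi\le T$,

$$
\Pi^{\nu/\alpha+\eta}\le\Pi^{(\nu-\eta)/k}\,T^{\nu(1/\alpha-1/k)_++2\eta}.
$$

By (18), $G_k\le CB^2T^{\nu(1/\alpha-1/k)_++2\eta}$. Substituting the values of $B$ and $T$, and taking $\eta$ sufficiently small, gives the stated bound uniformly in $k\ge1$. ∎

## Appendix D. Training

We use the standard SGD bound (Nemirovski et al., 2009). Suppose a convex objective on the unit ball has unbiased stochastic gradients with second moment at most $G^2$. Run $n$ projected steps from the origin with step size $1/(G\sqrt n)$. Then the expected objective at the average iterate exceeds its value at any point of the ball by at most $G/\sqrt n$. This follows by summing the changes in squared distance to that point, so it holds in any Hilbert space.

**Proof of Corollary 4.** Here $\alpha=2\nu\le2$. Apply the SGD bound to the model of Theorem 3(2), taking $G$ to be the stated bound on $G_2$ and comparing with $\theta_g$. This gives

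$$
\mathbb E\,\mathcal R_g(\hat q)\le\varepsilon+Cn^{-1/2}\varepsilon^{-(1-\nu)/(2\nu)-\eta}.
$$

Taking $\varepsilon=n^{-\nu/(1+\nu)}$ proves the upper bound.

For the lower bound, use $\Gamma$ and $S_t$ from the smooth case of Lemma 7. For each cube $C_z\subset S_t$, the support of the corresponding bump has probability at most $Ct^{-m(1+\nu)}$. Choose $t\asymp n^{1/(m(1+\nu))}$ so that this is at most $1/(2n)$.

With probability at least $1/2$, no training input falls in that support. Conditional on this event, $\beta_z$ is a fair bit independent of the data. For any density $q$, Pinsker's inequality and the triangle inequality for total variation give

$$
\mathrm{KL}[f_0\|q]+\mathrm{KL}[f_1\|q]\ge\mathrm{TV}(f_0,f_1)^2>0.
$$

So at each $x\in S_t$, every estimator has expected conditional divergence at least $c$. Its risk averaged over $\Gamma$ is therefore at least $cp_t\asymp t^{-m\nu}\asymp n^{-\nu/(1+\nu)}$. ∎
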